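\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Oe}{\mathcal{O}^*_{\varepsilon}}

\begin{document}

\title{A Meet-in-the-Middle Exact Algorithm for the Airplane Refueling Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The airplane refueling problem asks in which order $n$ airplanes that can share fuel should leave a fleet so that the last one flies farthest. Equivalently, it asks for a single machine schedule that maximizes $\sum w_j/C_j$. Li, Hu, Luo and Cui solved it with $\bigO(n^2(\log n+K))$ operations, where $K$ is the number of schedules that respect the dominance rule. This number can reach $2^{n-2}$. We give a deterministic exact algorithm whose running time, for every fixed $\varepsilon>0$, is at most $\min\{2^{n/2},\Gamma^9\sqrt K\}^{1+\varepsilon}$ times a polynomial in the input length. Here $\Gamma$ is the largest processing time divided by the least positive difference among the processing times and zero. Up to polynomial factors, every instance is thus solved in time $2^{n/2+o(n)}$, and instances with polynomially bounded $\Gamma$ are solved in time $K^{1/2+\varepsilon}$.
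\end{abstract}

\section{Introduction}

The \emph{airplane refueling problem} goes back to a puzzle of Gamow and Stern \cite{gamow}, and was posed in its general form by Woeginger \cite{woeginger}. Several airplanes take off together with full tanks and may transfer fuel in flight. They leave the fleet one at a time, and the order of leaving determines how far the last one gets.

\subsubsection{Problem definition}
Airplane $j\in J=\{1,\dots,n\}$ has tank volume $w_j$ and consumption rate $p_j$. Regard it as a job with weight $w_j$ and processing time $p_j$, and process the jobs in the reverse of the drop out order. The distance reached is then
\[
\sum_{j\in J} w_j/C_j ,
\]
where $C_j$ is the completion time of job $j$ \cite{vasquez}. We want to maximize this sum. The data are positive integers written in binary, $n\ge2$, and $\ell$ denotes the length of the input.

\subsubsection{Dominance properties}
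Which order of two adjacent jobs is better depends only on the two jobs and on the time at which the pair starts. V\'asquez \cite{vasquez} showed that this comparison also restricts jobs that are far apart in an optimal schedule. Following Li, Hu, Luo and Cui \cite{li}, we call a schedule that respects all these restrictions a \emph{potential schedule}. The number of potential schedules is denoted by $K$.

\subsubsection{Related work}
Dynamic programming over subsets solves the problem with $\bigO(n2^n)$ operations. The main theorem of Li et al.\ \cite[Theorem 3]{li} gives the bound $\bigO(n^2(\log n+K))$. This is often much smaller, but $K$ can reach $2^{n-2}$ (Example~\ref{ex}). Cui and Li \cite{cui} also enumerate schedules that satisfy pairwise conditions. They describe their bound as polynomial, but its exponent depends on the numerical data. We are not aware of a published worst-case bound $c^n\ell^{\bigO(1)}$ with $c<2$.

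Gamzu and Segev \cite{gamzu} gave a polynomial-time approximation scheme, and Gmeiner and Schulz \cite{gmeiner} related the problem to block stacking and appointment scheduling. Harks \cite{harks} recently proved that it is NP-hard. His reduction turns a \textsc{Partition} instance with $m$ numbers into $m+2$ airplanes, so an algorithm with running time $2^{\gamma n}\ell^{\bigO(1)}$ gives the same exponent for \textsc{Partition}. The classical exponent for \textsc{Partition} and \textsc{Subset Sum} is $1/2$, from the meet-in-the-middle algorithm of Horowitz and Sahni \cite{hs}. Recent preprints lower it slightly \cite{liye,openai}.

\subsubsection{Our contribution}
Let $g$ be the least positive difference between two of the numbers $0,p_1,\dots,p_n$, and call $\Gamma=\max_j p_j/g$ the \emph{spread} of the instance. We give a deterministic exact algorithm that, for every fixed $\varepsilon>0$, runs in time
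\[
\min\{\,2^{n/2},\ \Gamma^9\sqrt K,\ K\,\}^{1+\varepsilon}\cdot n^{\bigO_\varepsilon(1)}\,\ell^{\bigO(1)}
\]
(Theorem~\ref{thm:time}). This improves the theorem of Li et al.\ in two ways.
\begin{itemize}
\item Every instance is solved in time $2^{n/2+o(n)}\ell^{\bigO(1)}$. The worst-case exponent is halved, and equals that of Horowitz and Sahni.
\item If the spread is polynomially bounded, the dependence on $K$ drops from $K$ to $K^{1/2+\varepsilon}$. This condition restricts neither the weights nor the magnitude of the processing times. For example, if the $p_j$ are independent and uniform in $\{1,\dots,P\}$, a union bound gives $\Gamma\le n^3$ with probability at least $1-1/n$, for every $P$.
\end{itemize}
Our polynomial factors are larger than those in \cite{li}, and the algorithm may use exponential space. The improvement is asymptotic and concerns large $K$.

Like Li et al., we branch on the position of one job. We choose the shortest job, so that only polynomially many job sets arise, as in Lawler's decomposition for total tardiness \cite{lawler}. One job set may still arise with many start times, and we then solve it for all of them at once. The main step is a stability property: the optimal schedules for all start times in a short window fit a family of templates that is no larger than the number of potential schedules at \emph{any single} start time in the window. Hence the number of start times multiplied by the number of templates is at most $K$, and we can work with the smaller of the two.

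To choose among the resulting candidates we compute an upper envelope of rational functions of degree $n$. The usual Davenport--Schinzel bounds are too weak when the degree grows (see \cite{wellman}), so we prove the bound that we need. Its proof uses polynomial partitioning \cite{gk} and the idea of lifting curves by their derivatives, which we take from Sharir and Zahl \cite{sz,zahl}.

\subsubsection{Organization}
Section 2 gives a quantitative form of the dominance rule. Section 3 contains the lemmas on templates and envelopes. Section 4 describes and analyzes the algorithm, and Section 5 concludes.

\section{Preliminaries}

Number the jobs so that $p_1\le\dots\le p_n$. Write $p(X)=\sum_{j\in X}p_j$ and $T=p(J)$. A \emph{subproblem} $(X,t)$ asks for the best order of $X\subseteq J$ when processing starts at time $t\ge0$. Its optimal value is $V(X,t)$. In a given schedule, $t_j$ is the start time of job $j$. The \emph{deficit} of a schedule is $V(X,t)$ minus its value.

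The \emph{canonical schedule} of $(X,t)$ is the lexicographically largest optimal sequence of jobs. Every contiguous part of a canonical schedule is canonical for its own job set and start time.

\subsubsection{Auxiliary function}
We use the function $\varphi_j(s)=w_j/(p_j(p_j+s))$ from \cite{li}. If $u$ starts at time $s$ and is directly followed by $v$, exchanging the two jobs lowers the value by
\begin{equation}\label{eq:swap}
\frac{p_up_v}{s+p_u+p_v}\bigl(\varphi_u(s)-\varphi_v(s)\bigr).
\end{equation}
Write $u\prec_s v$ if $\varphi_u(s)>\varphi_v(s)$, or if equality holds and $u>v$. For each $s\ge0$ this is a total order.

Let $i<j$. If $p_i<p_j$, the ratio $\varphi_j/\varphi_i$ increases strictly from $0$ on $(-p_i,\infty)$. Let $t^*_{ij}$ be the point where it equals $1$, or $+\infty$ if there is none. If $p_i=p_j$, put $t^*_{ij}=-\infty$ when $w_j\ge w_i$ and $t^*_{ij}=+\infty$ otherwise. In all cases, $j\prec_s i$ if and only if $s\ge t^*_{ij}$.

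\subsubsection{Dominance rule}
A pair of jobs, with $u$ scheduled before $v$, \emph{obeys the rule} if $u\prec_s v$ for some $s\in[t_u,t_v-p_u]$. For $i<j$ this means
\begin{equation}\label{eq:rule}
t_i<t^*_{ij}\ \text{ if $i$ precedes $j$},\qquad
t_i-p_j\ge t^*_{ij}\ \text{ if $j$ precedes $i$}.
\end{equation}

\begin{definition}[Potential schedule]
A schedule of $(X,t)$ is potential if every pair of its jobs obeys the rule. The number of such schedules is $K(X,t)$, and $K=K(J,0)$.
\end{definition}

This is the notion of \cite{li}, with identical jobs kept in one fixed order, which can only lower the count. By \eqref{eq:rule}, in a potential schedule
\begin{equation}\label{eq:pred}
\{j\in X: j>i,\ j\text{ precedes }i\}=\{j\in X: j>i,\ t^*_{ij}\le t_i\}.
\end{equation}
For given $X$ and $i$, there are at most $|X|$ sets of this form.

The case $D=0$ of the next lemma contains the rule of V\'asquez. We will also need to know that jobs which are not adjacent obey the rule with room to spare, even if the schedule is only nearly optimal.

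\begin{lemma}\label{lem:exchange}
Consider a schedule with deficit $D$ and two jobs $i<j$ in it. Let $u$ be the earlier and $v$ the later of the two, $b$ the total processing time between them, and $E$ the completion time of $v$. Put $\sigma=t_i$ if $u=i$, and $\sigma=t_i-p_j$ if $u=j$. Then
\[
\varphi_u(\sigma)-\varphi_v(\sigma)\ \ge\
\varphi_i(\sigma)\,\frac{(p_j-p_i)\,p_i\,b}{(p_i+b)E^2}-\frac{DE^2}{p_i^3}.
\]
\end{lemma}

\begin{proof}
Write $p=p_i$, $P=p_j$, $\delta=P-p$ and $s=t_u$. Then $E=s+b+p+P$ and $p(P+b)+\delta b=P(p+b)$. Let $B$ be the sequence between the two jobs. When started at time $x$, it has value $G(x)=\sum_{l\in B}w_l/(x+c_l)$, where $0<c_l\le b$. No rearrangement gains more than $D$.

\emph{Case 1: the order is $iBj$}, so $\sigma=s$. Comparison with $Bij$ and $jBi$ gives
\begin{align*}
D&\ge G(s)-G(s+p)-\varphi_i(s)\frac{pb}{s+b+p},\\
D&\ge \varphi_j(s)\frac{P(p+b)}{E}-\varphi_i(s)\frac{p(P+b)}{E}-\bigl(G(s+p)-G(s+P)\bigr).
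\end{align*}
Put $\theta=\frac{\delta(s+b)}{p(s+b+P)}$. The ratio of the $l$-th terms of $G(s+p)-G(s+P)$ and $G(s)-G(s+p)$ is $\frac{\delta(s+c_l)}{p(s+c_l+P)}\le\theta$. Add $\theta$ times the first inequality to the second, drop the terms in $G$, and use $(s+b)E=(s+b+p)(s+b+P)-pP$. This gives
\[
(1+\theta)DE\ge P(p+b)\bigl(\varphi_j(s)-\varphi_i(s)\bigr)
+\varphi_i(s)\frac{\delta bpP}{(s+b+p)(s+b+P)}.
\]

\emph{Case 2: the order is $jBi$}, so $\sigma=s+b$. Comparison with $jiB$ and $iBj$ gives
\begin{align*}
D&\ge \frac{w_ib}{(s+P+p)E}-\bigl(G(s+P)-G(s+P+p)\bigr),\\
D&\ge \frac{w_i(P+b)}{(s+p)E}-\frac{w_j(p+b)}{(s+P)E}+G(s+p)-G(s+P).
\end{align*}
Put $\theta=\frac{\delta E}{p(\sigma+p)}$. The ratio of the $l$-th terms of $G(s+p)-G(s+P)$ and $G(s+P)-G(s+P+p)$ is $\frac{\delta(s+c_l+p+P)}{p(s+c_l+p)}\ge\theta$. Combining the inequalities as before,
\[
(1+\theta)DE(s+P)\ge\frac{w_i}{p}\bigl(p(P+b)Z_1+\delta bZ_2\bigr)-w_j(p+b),
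\]
where
\begin{align*}
Z_1&=\frac{s+P}{s+p}=\frac{\sigma+P}{\sigma+p}+\frac{\delta b}{(\sigma+p)(s+p)},\\
Z_2&=\frac{E(s+P)}{(\sigma+p)(s+P+p)}=\frac{\sigma+P}{\sigma+p}-\frac{bp}{(\sigma+p)(s+P+p)}.
\end{align*}
Since $\frac{P+b}{s+p}-\frac{b}{s+P+p}\ge\frac{P}{s+p}$ and $s\le\sigma$, division by $\sigma+P$ yields
\[
(1+\theta)DE\ge P(p+b)\bigl(\varphi_i(\sigma)-\varphi_j(\sigma)\bigr)
+\varphi_i(\sigma)\frac{\delta bpP}{(s+p)(\sigma+P)}.
\]

In both cases the last denominator is at most $E^2$, and $1+\theta\le PE/p^2$. Dividing by $P(p+b)$ proves the lemma. \qed
\end{proof}

\begin{corollary}\label{cor:canon}
Canonical schedules are potential. In particular, $K(X,t)\ge1$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:exchange} with $D=0$ gives $u\prec_\sigma v$, unless $u=i$ and $\varphi_i(\sigma)=\varphi_j(\sigma)$. In that case the lemma forces $b=0$ or $p_i=p_j$. Either way, exchanging $i$ and $j$ preserves the value and gives a lexicographically larger sequence, a contradiction. \qed
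\end{proof}

\begin{example}\label{ex}
Let $p_j=j$ for $j\le n-2$, $p_{n-1}=n^2$, $p_n=n^2+1$, and $w_j=p_j(p_j+n^2)$. Then every $t^*_{ij}$ equals $n^2$. Process any subset of the first $n-2$ jobs in increasing order, then jobs $n-1$ and $n$, then the rest in decreasing order. All these schedules satisfy \eqref{eq:rule}. So $K\ge2^{n-2}$, although $\Gamma=n^2+1$.
\end{example}

\section{Technical lemmas}

\subsection{Possible positions of the shortest job}

For $X\ne\emptyset$ let $\alpha=\min X$, and write $\tau_j=t^*_{\alpha j}$. List the other jobs of $X$ as $y_1,y_2,\dots$ by nondecreasing $\tau_j$, breaking ties by index. For each \emph{position} $q\in\{0,\dots,|X|-1\}$ put $L_q=\{y_1,\dots,y_q\}$ and $R_q=X\setminus(L_q\cup\{\alpha\})$. Position $q$ is \emph{valid at $t$} if $s=t+p(L_q)$ satisfies
\[
s-p_j\ge\tau_j\quad(j\in L_q),\qquad s<\tau_j\quad(j\in R_q).
\]
The following lemma adapts Lemmas 4 and 7 of \cite{li} to our choice of $\alpha$.

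\begin{lemma}\label{lem:valid}
In a potential schedule of $(X,t)$, the predecessors of $\alpha$ form the set $L_q$ for some $q$ valid at $t$. Conversely, if the predecessors of $\alpha$ in a schedule form such a set, then all pairs that contain $\alpha$ or are separated by $\alpha$ obey the rule.
\end{lemma}

\begin{proof}
The first claim, and the second for pairs containing $\alpha$, follow from \eqref{eq:rule} and \eqref{eq:pred}. For $u\in L_q$ and $v\in R_q$ take $s=t_\alpha-p_u$. Then $s\in[t_u,t_v-p_u]$ and $u\prec_s\alpha\prec_s v$. \qed
\end{proof}

With $V(\emptyset,t)=0$ and $s_q=t+p(L_q)+p_\alpha$, Corollary~\ref{cor:canon} now gives
\begin{equation}\label{eq:rec}
V(X,t)=\max_{q\text{ valid at }t}\Bigl(V(L_q,t)+\frac{w_\alpha}{s_q}+V(R_q,s_q)\Bigr).
\end{equation}

\subsection{Optimal schedules for all start times}

A \emph{template} for $X$ is an ordered partition of $X$ into blocks, with a nonempty list of permitted orders for each block. A schedule \emph{fits} the template if it processes the blocks one after another, each in a permitted order. A family of templates \emph{covers} a set $I$ of start times if, for every $t\in I$, the canonical schedule of $(X,t)$ fits one of them.

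\begin{lemma}\label{lem:global}
Let $|X|=m\ge1$ and $b=\lceil\sqrt m\rceil$. In time $2^mm^{2b}\,b!\,\ell^{\bigO(1)}$ one can construct at most $2^mm^{2b}$ templates, with lists of size at most $b!$, that cover $[0,\infty)$.
\end{lemma}

\begin{proof}
Cut a canonical schedule into at most $b$ blocks of at most $b$ consecutive jobs. Call the job of least index in a block its \emph{anchor}. Record the anchors in order, and for each anchor $i$ record the set \eqref{eq:pred}. With the block sizes fixed in advance, there are at most $m^{2b}$ records.

Let $j$ be any other job. The record tells which anchors of index less than $j$ precede $j$ and which follow it. The anchor of the block of $j$ is one of these anchors, and no other anchor lies between it and $j$. It is therefore the last of them before $j$ or the first of them after $j$. So the record and one bit per job determine the blocks. Enumerate all records and bits, keep the outcomes that are partitions with the right block sizes, and permit every order of each block. \qed
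\end{proof}

\subsection{Optimal schedules for nearby start times}\label{sec:local}

In this subsection we measure time in units of $g$. This changes neither canonical nor potential schedules. Now $1\le p_j\le\Gamma$, and unequal processing times differ by at least $1$. Put
\[
M=10n\Gamma,\qquad \eta=M^{-16}.
\]
A \emph{window} for $X$ is an interval $I=[t_0,t_0+\eta]$ with $0\le t_0\le T-p(X)$. For start times in a window, all completion times are below $M/2$.

Valid positions can change inside a window, however short it is, because $\alpha$ may be nearly tied with an adjacent job. We therefore treat nearly tied positions together. Call $y_c$ \emph{tight} if
\[
|t_0+p(L_{c-1})-\tau_{y_c}|\le M^{-9}.
\]
Link positions $c-1$ and $c$ whenever $y_c$ is tight. The connected components are sets of consecutive positions, which we call \emph{groups}. A group $\{a,\dots,z\}$ is \emph{admissible} if the following hold for every $t\in I$.
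\begin{enumerate}
\item[(A1)] Some position of the group is valid at $t$.
\item[(A2)] For $a<c\le z$ and $s=t+p(L_{c-1})$, we have $j\prec_{s-p_j}y_c$ for all $j\in L_{c-1}$, and $y_c\prec_{s+p_\alpha}j$ for all $j\in R_c$.
\end{enumerate}
Each single comparison here holds on a half-line of values of $t$ with a rational or infinite endpoint. Admissibility can thus be tested in polynomial time.

Define a family $\mathcal F(X,I)$ of templates recursively. For $X=\emptyset$ it consists of the empty template. Otherwise, for every admissible group $\{a,\dots,z\}$, it contains all concatenations of
\begin{itemize}
\item a template from $\mathcal F(L_a,I)$;
\item the block $\{\alpha,y_{a+1},\dots,y_z\}$, whose permitted orders arise by inserting $\alpha$ anywhere in the sequence $y_{a+1}\cdots y_z$;
\item a template from $\mathcal F(R_z,I+p(L_z)+p_\alpha)$.
\end{itemize}

\begin{lemma}\label{lem:few}
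For every $t\in I$ we have $|\mathcal F(X,I)|\le K(X,t)$.
\end{lemma}

\begin{proof}
In each admissible group $\{a,\dots,z\}$ choose a position $q$ valid at $t$. Let $S_l$ and $S_r$ be potential schedules of $(L_a,t)$ and $(R_z,t+p(L_z)+p_\alpha)$, and consider
\[
S_l\;y_{a+1}\cdots y_q\;\alpha\;y_{q+1}\cdots y_z\;S_r .
\]
Pairs that contain $\alpha$ or are separated by it obey the rule by Lemma~\ref{lem:valid}. In the notation of (A2), job $y_c$ starts at $s$ if $a<c\le q$, and at $s+p_\alpha$ if $q<c\le z$. So (A2) covers all remaining pairs that do not lie within $S_l$ or within $S_r$, and the schedule is potential. Different groups give different $q$, and hence different schedules. The lemma follows by induction on $|X|$. \qed
\end{proof}

\begin{lemma}\label{lem:cover}
The family $\mathcal F(X,I)$ covers $I$, and it can be enumerated with polynomial delay.
\end{lemma}

\begin{proof}
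We prove the first claim by induction on $|X|$. It implies that no family in the recursion is empty. Depth-first enumeration then meets no dead ends, which gives the second claim.

\emph{Step 1: estimates.} Put $\lambda_j=\varphi_j/\varphi_\alpha-1$. Let $p_j>p_\alpha$ and $0\le\sigma\le M/2$. If $\tau_j$ is finite, then
\[
\lambda_j(\sigma)=\frac{(\sigma-\tau_j)(p_j-p_\alpha)}{(\tau_j+p_\alpha)(\sigma+p_j)}.
\]
This expression decreases in $\tau_j$, and its limit is an upper bound on $\lambda_j(\sigma)$ when $\tau_j=\infty$. Hence $\lambda_j(\sigma)$ has the sign of $\sigma-\tau_j$, and
\begin{equation}\label{eq:lambda}
\begin{aligned}
|\lambda_j(\sigma)|&\ge M^{-2}\min\{|\sigma-\tau_j|,\tfrac12\},\\
|\lambda_j(\sigma)|&\le2|\sigma-\tau_j|\qquad\text{if }|\sigma-\tau_j|\le\tfrac12 .
\end{aligned}
\end{equation}

Fix $t\in I$ and let $S$ be the canonical schedule of $(X,t)$. Let $S^c$ be obtained from $S$ by moving $\alpha$ so that exactly $c$ jobs precede it, and let $S=S^q$. In such a schedule, the \emph{margin} of $j\ne\alpha$ is $t_\alpha-p_j-\tau_j$ if $j$ precedes $\alpha$, and $\tau_j-t_\alpha$ otherwise. Call $S^c$ \emph{$\xi$-good} if its deficit is at most $\xi w_\alpha$ and all jobs $j\neq\alpha$ with $p_j=p_\alpha$ have margin $+\infty$. The schedule $S$ is $0$-good by Corollary~\ref{cor:canon}. If $S^c$ is $\xi$-good with $\xi\le M^{-8}$, then:
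\begin{enumerate}
\item[(a)] All margins are at least $-\xi M^5$. Jobs not adjacent to $\alpha$ have margin at least $M^{-2}/2$.
\item[(b)] The predecessors of $\alpha$ form the set $L_c$.
\item[(c)] If a neighbor of $\alpha$ has margin at most $\mu\in[0,\frac12]$, exchanging it with $\alpha$ gives a $(\xi+2\mu)$-good schedule.
\end{enumerate}
For (a), let $p_j>p_\alpha$, apply Lemma~\ref{lem:exchange} with $i=\alpha$, and divide by $\varphi_\alpha(\sigma)$. The left side becomes $|\lambda_j(\sigma)|$ with the sign of the margin. The right side is at least $-\xi M^3$. If the jobs are not adjacent, then $b\ge1$ and the right side is at least $2M^{-2}-\xi M^3\ge M^{-2}$. Now apply \eqref{eq:lambda}. For (b), part (a) shows that predecessors have $\tau_j\le t_\alpha-1+M^{-3}$ and successors have $\tau_j\ge t_\alpha-M^{-3}$. For (c), the neighbor is longer than $\alpha$. By \eqref{eq:swap} the exchange loses nothing if its margin is nonpositive, and otherwise it loses at most $w_\alpha|\lambda_j(\sigma)|\le2\mu w_\alpha$.

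\emph{Step 2: the shape of $S$.} Let $\{a,\dots,z\}$ be the group of $q$. Move $\alpha$ from $q$ towards either end of the group, one position at a time. Before a move between positions $c-1$ and $c$, the tight job $y_c$ has margin at most $2M^{-9}$, by (b). It is therefore adjacent to $\alpha$ by (a), and (c) applies. It follows that all of $S^a,\dots,S^z$ are $4nM^{-9}$-good, where $4nM^{-9}\le M^{-8}/2$.

By (b), $S$ consists of the jobs of $L_a$, then the sequence $y_{a+1}\cdots y_z$ with $\alpha$ inserted, then the jobs of $R_z$. The two outer parts are canonical, so they fit templates by induction. It remains to show that the group is admissible. Let $t'\in I$. Changing the start time from $t$ to $t'$ changes each finite margin by at most $\eta$.

\emph{Step 3: condition (A2) at $t'$.} With start time $t'$, all margins in $S^a,\dots,S^z$ are at least $-M^{-3}$. Let $a<c\le z$, $y=y_c$ and $s=t'+p(L_{c-1})$. Then $|s-\tau_y|\le2M^{-9}$. In particular $\tau_y$ is finite, so $p_y\ge p_\alpha+1$. For $j\in L_{c-1}$, the margin of $j$ in $S^{c-1}$ and \eqref{eq:lambda} give
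\[
\lambda_j(s-p_j)\ge-2M^{-3}>-M^{-2}/2\ge\lambda_y(s-p_j).
\]
(If $p_j=p_\alpha$, then $\lambda_j\ge0$.) So $j\prec_{s-p_j}y$. For $j\in R_c$, the margin of $j$ in $S^c$ gives
\[
\tau_j\ge s+p_y-M^{-3}>s+p_\alpha\ge\tau_y .
\]
So $y\prec_{s+p_\alpha}\alpha\prec_{s+p_\alpha}j$.

\emph{Step 4: condition (A1) at $t'$.} Say that a job \emph{fails} if its pair with $\alpha$ violates \eqref{eq:rule} for start time $t'$. A failing job has margin at most $\eta$ for start time $t$. Start from $S$. If the left neighbor of $\alpha$ fails, move $\alpha$ left as long as its left neighbor fails. Otherwise move $\alpha$ right as long as its right neighbor fails. A job that has just been passed no longer fails, so at the end no neighbor fails.

By (c), every schedule met is $2n\eta$-good. By (a), no other job fails at the end either, so the final position is valid at $t'$ by (b). Moreover, the job passed between positions $c-1$ and $c$ is $y_c$, by (b). Its margin for start time $t$ lay in $[-M^{-10},\eta]$, by (a). Since $M^{-10}+\eta\le M^{-9}$, this job is tight. The final position therefore belongs to the group of $q$. \qed
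\end{proof}

\subsection{Upper envelopes}

The value of a fixed schedule is a rational function of its start time. We need to bound how often the best of many such functions changes. The \emph{degree} of a rational function is the larger of the degrees of its numerator and denominator. For a fixed integer $k\ge1$ put
\[
\gamma_f=(f,f',\dots,f^{(k-1)}).
\]
For a real polynomial $Q$ in $k$ variables, let $Z(f,Q)$ consist of the complex poles of $f$ and the complex zeros of those functions $(\partial^\beta Q)\circ\gamma_f$ that do not vanish identically. Here $\beta$ ranges over all multi-indices, including $0$.

\begin{lemma}\label{lem:sep}
For $\Delta\ge100k^2$ there is $\rho=\Delta^{\bigO(k)}$ with the following property. Let $f\ne\tilde f$ be real rational functions and let $Q\ne0$. Suppose that $f-\tilde f$ and all the functions $(\partial^\beta Q)\circ\gamma_f$ and $(\partial^\beta Q)\circ\gamma_{\tilde f}$ have degree at most $\Delta$. Suppose that the disc $|z-z_0|<\rho r_0$ avoids $Z(f,Q)\cup Z(\tilde f,Q)$, and that $f-\tilde f$ has $k$ distinct zeros in the real interval $[z_0-r_0,z_0+r_0]$. Then $Q\circ\gamma_f$ and $Q\circ\gamma_{\tilde f}$ have the same constant sign on this interval.
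\end{lemma}

\begin{proof}
Take $z_0=0$. Write $h=\tilde f-f=u/v$ in lowest terms, with $v(0)=1$ and $u=\sum_l u_lz^l$. For a power series, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

\emph{Step 1: a scale at which the derivatives of $u$ are independent.} We choose the scale by a maximal term, as in the Wiman--Valiron method \cite{hayman}. Put $x=\Delta^{2k+2}r_0$, and let $\nu\le\Delta$ maximize $m_l=(l!)^2|u_l|x^l$. For $l<k$, Rolle's theorem gives a zero of $u^{(l)}$ in $[-r_0,r_0]$. Hence
\[
m_l\le\sum_{i>l}\frac{l!}{i!\,(i-l)!}\,m_i\Bigl(\frac{r_0}{x}\Bigr)^{i-l}\le2\Delta^{-2k-2}m_\nu\qquad(l<k).
\]
In particular $\nu\ge1$. Rescale the variable so that $\nu^2x=1$, and multiply $f$ and $\tilde f$ by a constant so that $|u_\nu|=1$. Both changes are absorbed by rescaling the variables of $Q$. The disc now has radius at least $\rho'=\rho\Delta^{-2k-4}$.

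Put $\pi_l=(\nu^l/l!)/(\nu^\nu/\nu!)\le1$ and $e_l=u_l/\pi_l$, with $e_l=0$ for $l<0$. Then $|e_l|=\pi_lm_l/m_\nu$. So $|e_l|\le\pi_l$, $|e_\nu|=1$, and $|e_l|\le2\Delta^{-2k-2}$ for $l<k$. We claim:
\begin{itemize}
\item[$(*)$] If $\max_{0\le i<k}|a_i|=1$, then $\sum_ia_iu^{(i)}$ has a coefficient of positive degree with absolute value at least $\Delta^{-5k}$.
\end{itemize}
The coefficient of $z^l$ is $\pi_lE_l$, where $E_l=\sum_ia_i\nu^ie_{l+i}$. The numbers $E_l$ with $l>-k$ are the coefficients of the product of $\sum_ia_i\nu^iz^{k-1-i}$ and $\sum_le_lz^l$. For a polynomial $W$ of degree less than $2\Delta$ and $\zeta\in\mathbb C$ we have
\[
(1+|\zeta|)\,\|W\|\le4\Delta\,\|(z-\zeta)W\|.
\]
This follows by long division, starting from the leading term if $|\zeta|\le1$ and from the constant term otherwise. Put $A=\max_i|a_i|\nu^i\ge1$. Applying the inequality to each linear factor of the first polynomial, we find $l$ with $|E_l|\ge A(4\Delta)^{-k}\ge A\Delta^{-2k}$. For $l\le0$ we have $|E_l|\le2kA\Delta^{-2k-2}$, so our $l$ is positive. Also $\pi_{l+i}\ge|e_{l+i}|\ge\Delta^{-2k-1}$ for some $i<k$, so $\pi_l\ge\nu^{-i}\pi_{l+i}\ge\Delta^{-3k}$. This proves $(*)$.

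\emph{Step 2: functions that are nearly constant.} Let $W$ be a polynomial of degree at most $\Delta$ with $W(0)=1$ and no zero in the disc. The coefficients of $W$ and of $1/W$ are bounded in absolute value by those of $(1-z/\rho')^{-\Delta}$. Put $\kappa=\Delta^{-20k}$. For a suitable $\rho=\Delta^{\bigO(k)}$, it follows that
\begin{equation}\label{eq:steady}
\|\psi-\psi(0)\|\le\kappa|\psi(0)|
\end{equation}
for every $\psi$ of the form $(\partial^\beta Q)\circ\gamma_f$ or $(\partial^\beta Q)\circ\gamma_{\tilde f}$. Applying Leibniz's rule to $u\cdot(1/v)$, we may also assume $\|h^{(i)}-u^{(i)}\|\le\kappa$ for $i<k$. Since $|u_l|\le1$, both $\|u^{(i)}\|$ and $\|h^{(i)}\|$ are then at most $H=\Delta^{2k}$.

\emph{Step 3: Taylor expansion.} Put $\omega=\Delta^{11k}$ and $q_\beta=(\partial^\beta Q)(\gamma_f(0))$. Choose $\beta$ to maximize $|q_\beta|\omega^{|\beta|}$. The maximum is positive since $Q\neq0$. If $\beta=0$, Taylor's formula gives
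\[
|Q(\gamma_{\tilde f}(0))-q_0|\le(e^{kH/\omega}-1)|q_0|<|q_0|.
\]
The two functions then have the same sign at $0$ and no zero in the disc, and we are done.

Otherwise let $P$ be a derivative of $Q$ of order $|\beta|-1$ that has $\partial^\beta Q$ as a first partial derivative, divided by $q_\beta$. Then $|(\partial^\mu P)(\gamma_f(0))|\le\omega^{1-|\mu|}$ for every multi-index $\mu$, and the numbers $a_i=(\partial_iP)(\gamma_f(0))$ satisfy $\max_i|a_i|=1$. Taylor's formula and Step 2 give
\[
\Bigl\|P\circ\gamma_{\tilde f}-P\circ\gamma_f-\sum_ia_iu^{(i)}\Bigr\|
\le k\kappa(H+1)+\frac{2(kH)^2}{\omega}\le\Delta^{-6k}.
\]
In particular $|P(\gamma_{\tilde f}(0))|\le2\omega$. By \eqref{eq:steady}, every coefficient of positive degree of $\sum_ia_iu^{(i)}$ now has absolute value at most $3\omega\kappa+\Delta^{-6k}<\Delta^{-5k}$. This contradicts $(*)$. \qed
\end{proof}

We use two classical facts.
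\begin{itemize}
\item \emph{Polynomial ham sandwich theorem} \cite{st,gk}. Given fewer than $D^k$ finite multisets in $\mathbb R^k$, there is a nonzero polynomial of degree less than $D$ in each variable that is positive on at most half and negative on at most half of each multiset. (Apply the discrete ham sandwich theorem to the vectors of the $D^k-1$ nonconstant monomials.)
\item \emph{Davenport--Schinzel bound} \cite{ds}. For fixed $k$, a sequence on $m$ symbols with no two equal neighbors and no alternating subsequence $abab\cdots$ of length $k+3$ has length at most $m^{1+o(1)}$.
\end{itemize}
Given a list of functions, the \emph{winner} at $t$ is the first one with the largest value at $t$. A \emph{run} is a maximal set of consecutive integers with the same winner.

\begin{lemma}\label{lem:env}
Let $\varepsilon>0$ and $d\ge2$. A list of $N$ real rational functions of degree at most $d$, without poles in $[0,T]$, has at most $N^{1+\varepsilon}d^{\bigO_\varepsilon(1)}\log(T+2)$ runs on $\{0,\dots,T\}$.
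\end{lemma}

\begin{proof}
Fix $k=\lceil6/\varepsilon\rceil$ and put $d'=d+k$. Choose a power of two $D=d^{\bigO_\varepsilon(1)}$ so large that $\Delta=100k^2d'D$ and $s=k\log_2D$ satisfy $s\Delta+1\le D^2$. All polynomials $Q$ below are nonzero and have degree less than $D$ in each variable. The degree bounds of Lemma~\ref{lem:sep} then hold for functions of degree at most $d'$.

Let $\Lambda$ be the number of runs, and \emph{mark} one integer in each. A marked integer $x$ with winner $f$ is a \emph{mark of $f$}, and its \emph{point} is $\gamma_f(x)$.

\emph{General position.} Add small constants to make all winners strict, and discard the functions without a mark. The remaining functions are distinct. Now add to each a polynomial of degree less than $k$ with small generic coefficients. The winners stay the same, and the degrees are at most $d'$. Moreover, no $Q$ vanishes at points of $D^k$ different functions. Indeed, for a given choice of such marks, this would require the determinant of the monomials at their points to vanish. That determinant is a nonzero polynomial in the added coefficients, because suitable coefficients move the points to the grid $\{1,\dots,D\}^k$. Between consecutive marks the difference of the two winners has a zero, so $\Lambda\le1+2d'\binom N2\le d'N^2$.

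\emph{Partitioning the marks.} Build a binary tree whose root holds all marks. Each node has a polynomial $Q$ that bisects its points, and its two children hold the marks with $Q>0$ and with $Q<0$. Nonempty nodes have depth at most $\log_2\Lambda$. For each node whose depth is divisible by $s$, and each $0\le i<s$, use a single polynomial for all its descendants $i$ levels below. This is possible since $2^i<D^k$.

The marks of $f$ in such a node reach at most $s\Delta+1\le D^2$ of its descendants $s$ levels below. If one of the $s$ functions $Q\circ\gamma_f$ vanishes identically, they reach none. Otherwise these functions have at most $s\Delta$ zeros in total, and their signs are constant between the zeros. Let $\mathcal Q_f$ be the set of polynomials at nodes that hold a mark of $f$. Then
\[
|\mathcal Q_f|\le s\sum_{0\le i\le(\log_2\Lambda)/s}D^{2i}\le2s\Lambda^{2/k}.
\]

\emph{Cutting the functions.} Form a set $Z_f\subset\mathbb C$ as follows. For each $Q\in\mathcal Q_f$, include $Z(f,Q)$, and include the zeros of $f-\tilde f$ for every $\tilde f\ne f$ that has a point at which $Q$ vanishes. By general position, $|Z_f|\le\Lambda^{2/k}d^{\bigO_\varepsilon(1)}$.

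The \emph{disc} of an interval is the open disc about its midpoint whose radius is $\rho$ times its half-length. Start with the shortest interval $[0,2^i)$, $i\ge0$, that contains $[0,T]$. Halve an interval whenever its length exceeds $1$ and its disc meets $Z_f$. Call the final intervals the \emph{pieces} of $f$. Each element of $Z_f$ causes at most $\rho+1$ halvings per length. The total number of pieces of all functions is thus at most
\[
N\Lambda^{2/k}d^{\bigO_\varepsilon(1)}\log(T+2).
\]

\emph{Counting alternations.} Label each mark by its winner and the piece of the winner that contains it. Consecutive marks have different labels. Suppose that two labels $(f,I)$ and $(\tilde f,\tilde I)$ form an alternation of length $k+3$. The two dyadic intervals overlap, so $f\ne\tilde f$ and, say, $I\subseteq\tilde I$. At least $k+1$ consecutive terms of the alternation lie in $I$. Hence $I$ has length greater than $1$, contains a mark of each function, and contains $k$ zeros of $f-\tilde f$. Its disc lies in the disc of $\tilde I$, so it avoids $Z_f\cup Z_{\tilde f}$.

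Take a mark of each function in $I$, and let $Q$ belong to the deepest node that holds both. If $Q$ vanishes at one of the two points, the zeros of $f-\tilde f$ lie in $Z_f\cup Z_{\tilde f}$, which is impossible. Otherwise $Q$ has opposite signs at the two points, contrary to Lemma~\ref{lem:sep}. So there is no such alternation.

At most $\Lambda$ labels occur, so the Davenport--Schinzel bound gives
\[
\Lambda\le N\Lambda^{3/k}d^{\bigO_\varepsilon(1)}\log(T+2).
\]
Substituting $\Lambda\le d'N^2$ on the right completes the proof. \qed
\end{proof}

\section{Algorithm}

We return to the original time unit, in which start times are integers and windows have length $g\eta$. We write $\Oe(x)$ for a bound $x\,n^{c_\varepsilon}\ell^c$, where $c_\varepsilon$ depends only on $\varepsilon\in(0,1]$ and $c$ is an absolute constant.

\subsection{An exact algorithm for the airplane refueling problem}

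A \emph{table} for $(X,I)$ divides the integers of $I\cap[0,T]$ into intervals, and stores for each interval a schedule of $X$ that is optimal for all start times in it. A subproblem is then solved by binary search.

\begin{lemma}\label{lem:table}
Given $N$ templates that cover an interval $I$ and have lists of size at most $h$, a table for $(X,I)$ can be built in time $\Oe((Nh)^{1+\varepsilon})$, by a procedure that does not depend on $\varepsilon$.
\end{lemma}

\begin{proof}
First consider $r$ orders of one job set, listed in decreasing lexicographic order. Their values are rational functions of the start time, of degree at most $n$ and without poles in $[0,\infty)$. We compute their runs by halving the list, recursing, and merging. On each interval of the common refinement of the two results, only two functions compete. The numerator of their difference has degree less than $2n$ and coefficients of $\ell^{\bigO(1)}$ bits. Sturm sequences and bisection therefore split the interval in polynomial time into $\bigO(n)$ intervals of integers with constant winner. We then join adjacent intervals with the same winner. Lemma~\ref{lem:env} applies to every sublist, so the total time is $\Oe(r^{1+\varepsilon})$.

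Apply this to every block of a template, with the start time shifted by the length of the earlier blocks. Overlay the runs of the blocks, and concatenate the winners on each resulting interval. This yields $\Oe(h^{1+\varepsilon})$ candidate schedules. If the canonical schedule of $(X,t)$ fits the template, each of its blocks is canonical and hence the winner at $t$, so the schedule is a candidate. Finally compute the runs of the candidates from all templates together. Using $\varepsilon/3$ in both stages gives the bound. \qed
\end{proof}

The algorithm keeps a dictionary of job sets $X$, each with a set $\mathcal T(X)$ of \emph{requested} start times. To \emph{expand} a request $(X,t)$ means to request all nonempty subproblems on the right side of \eqref{eq:rec}. A request $(X,t)$ is assigned to the window $[ig\eta,(i+1)g\eta]$ with $i=\lfloor t/(g\eta)\rfloor$.

\begin{algorithm}[ht]
\caption{Batch Schedule}\label{alg}
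\begin{algorithmic}[1]
\State request $(J,0)$
\For{$m=n,n-1,\dots,1$ and each requested set $X$ with $|X|=m$}
  \If{$|\mathcal T(X)|\ge2^m$}
    \State build a table for $(X,[0,T])$ from the templates of Lemma~\ref{lem:global}\label{l:global}
    \State answer all requests for $X$ from the table
  \Else
    \For{each window $I$ that is assigned $a_I\ge1$ requests for $X$}
      \State enumerate $\mathcal F(X,I)$, stopping after $a_I+1$ templates
      \If{$|\mathcal F(X,I)|\le a_I$}
        \State build a table for $(X,I)$ and answer these $a_I$ requests from it
      \Else
        \State expand these $a_I$ requests
      \EndIf
    \EndFor
  \EndIf
\EndFor
\State answer the expanded requests by \eqref{eq:rec}, in order of increasing $|X|$
\State \Return the schedule found for $(J,0)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
Algorithm~\ref{alg} computes an optimal schedule.
\end{theorem}

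\begin{proof}
Expansion only creates requests for smaller sets, so $\mathcal T(X)$ is complete when $X$ is processed. Every request is answered from a table or expanded. Answers from tables are optimal by Lemmas~\ref{lem:global}, \ref{lem:cover} and~\ref{lem:table}. The other answers are optimal by \eqref{eq:rec} and induction on $|X|$. \qed
\end{proof}

\subsection{Running time of Algorithm~\ref{alg}}

\begin{theorem}\label{thm:time}
For every fixed $\varepsilon>0$, Algorithm~\ref{alg} runs in time
\[
\min\{\,2^{n/2},\ \Gamma^9\sqrt K,\ K\,\}^{1+\varepsilon}\cdot n^{\bigO_\varepsilon(1)}\,\ell^{\bigO(1)},
\]
where $K$ is the number of potential schedules, $\Gamma$ is the spread, and $\ell$ is the input length. In particular, it takes time $2^{n/2+o(n)}\ell^{\bigO(1)}$ on all instances, and time $K^{1/2+\varepsilon}\ell^{\bigO_\varepsilon(1)}$ on instances with $\Gamma\le\ell^{\bigO(1)}$.
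\end{theorem}

The proof needs one more lemma, which relates the requests to potential schedules of the whole instance.

\begin{lemma}\label{lem:req}
At most $(n^2+1)^2$ job sets are requested. Each requested set $X$ satisfies
\[
|\mathcal T(X)|\le2^{n-|X|}\qquad\text{and}\qquad\sum_{t\in\mathcal T(X)}K(X,t)\le K .
\]
\end{lemma}

\begin{proof}
We claim that for every request $(X,t)$ there are sequences $U,W$ that partition $J\setminus X$ and have the following properties.
\begin{itemize}
\item We have $p(U)=t$, and $USW$ is a potential schedule of $(J,0)$ for every potential schedule $S$ of $(X,t)$.
\item The last job of $U$ and the first job of $W$, where they exist, have smaller indices than all jobs of $X$.
\end{itemize}
This holds for $(J,0)$. Suppose it holds for $(X,t)$, and let $q$ be valid at $t$. Let $S_l,S_r$ be the canonical schedules of the two subproblems in \eqref{eq:rec}. By Lemma~\ref{lem:valid} and Corollary~\ref{cor:canon}, the pair $(U,\alpha S_rW)$ works for the left subproblem and $(US_l\alpha,W)$ works for the right one. This proves the claim.

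In $USW$, the set $X$ consists of the jobs that follow the last job of $U$, precede the first job of $W$, and have a larger index than both. So $X$ is determined by these two jobs and their sets \eqref{eq:pred}. Each side has at most $n^2+1$ possibilities, counting the one in which the job does not exist.

The start time $t=p(U)$ is a subset sum of $J\setminus X$, which bounds $|\mathcal T(X)|$. Finally, different pairs $(t,S)$ give different potential schedules $USW$, which bounds the sum. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:time}]
We may assume $\varepsilon\le1$. Let $B$ be the minimum in the theorem. Fix a set $X$ for which $e\ge1$ requests are expanded. Then $|\mathcal T(X)|<2^{|X|}$. Together with $|\mathcal T(X)|\le2^{n-|X|}$ this gives $e\le2^{n/2}$. Lemma~\ref{lem:req} also gives $e\le K$.

If the requests of a window $I$ are expanded, then $a_I<|\mathcal F(X,I)|\le K(X,t)$ for each of its $a_I$ start times $t$, by Lemma~\ref{lem:few}. Summing over these windows and using Lemma~\ref{lem:req},
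\[
\sum_Ia_I^2\le\sum_{t\in\mathcal T(X)}K(X,t)\le K .
\]
There are at most $T/(g\eta)+1\le M^{17}$ windows. The Cauchy--Schwarz inequality gives
\[
e=\sum_Ia_I\le\sqrt{M^{17}K}\le(10n\Gamma)^9\sqrt K .
\]
Thus $e\le(10n)^9B$. There are $\bigO(n^4)$ requested sets, and an expansion creates at most $2n$ requests. The total number of requests is therefore $n^{\bigO(1)}B$.

Next we bound the work spent on a set $X$ of size $m$. In line~\ref{l:global}, the number of templates times the list size is $2^{m+o(m)}$, and $2^m\le|\mathcal T(X)|$. By Lemmas~\ref{lem:global} and~\ref{lem:table}, the latter applied with $\varepsilon/2$, this line takes time $\Oe(|\mathcal T(X)|^{1+\varepsilon})$. For a window $I$, the enumeration takes time $a_I\ell^{\bigO(1)}$ by Lemma~\ref{lem:cover}. A table is built only from at most $a_I$ templates with lists of size at most $n$, which takes time $\Oe(a_I^{1+\varepsilon})$. Windows without requests are never visited.

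All other work is polynomial per request, since every value is a sum of at most $n$ fractions of $\bigO(\ell)$ bits. Summing over $X$ gives the bound $\Oe(B^{1+\varepsilon})$. Neither the algorithm nor the exponent of $\ell$ depends on $\varepsilon$, so the bound $2^{n/2+o(n)}\ell^{\bigO(1)}$ follows as well. \qed
\end{proof}

\section{Conclusions}

Solving one job set for many start times at once lowers the worst-case time for the airplane refueling problem from $2^n$ to $2^{n/2+o(n)}$, up to polynomial factors. For polynomially bounded spread, it also lowers the dependence on the number of potential schedules from $K$ to $K^{1/2+\varepsilon}$.

We have not implemented the algorithm or optimized the exponent of $\Gamma$. The spread enters only through the length of the windows in Section~\ref{sec:local}. We leave open whether time $K^{1/2+\varepsilon}\ell^{\bigO_\varepsilon(1)}$ is possible for arbitrary spread, and whether the recent progress on \textsc{Subset Sum} can bring the worst-case exponent below $1/2$.

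\end{document}
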